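# On When Secure State Estimation Implies Attack Reconstruction for Nonlinear Systems with Linear Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noise-free discrete-time plants $x^+=f(x)+B(u+a_u)$, $y=Cx+a_y$, in which an adversary controls fixed sets of at most $q_1$ of the $n_u$ actuators and $q_2$ of the $n_y$ sensors, with $0<2q_1<n_u$ and $2q_2<n_y$. We determine all pairs $(B,C)$ for which a state estimator with a $\mathcal{KL}$ error bound guarantees attack reconstruction for every map $f$. The answer is a rank condition. When it holds, attacks can be reconstructed with one step of delay, and $f$ need not be continuous. When it fails, the Sylvester–Gallai theorem yields a discontinuous plant with exponentially convergent unknown input observers (UIOs) in which persistent attacks on disjoint sets of actuators produce identical data. For almost every $(B,C)$, failure occurs exactly when $2q_1<n_y-2q_2<n$, where $n$ is the state dimension. In that range the plant can be taken cubic and input-to-state stable, with linear UIOs and unbounded attacks.

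## I. Introduction

The operator of a networked control system under attack has two tasks. One is to recover the state from corrupted data. The other is to find the compromised devices, since an attacked actuator keeps acting on the plant until it is disconnected. The second task is often treated as a consequence of the first: the state estimate is substituted into the model, and the mismatch is attributed to the adversary.

For linear systems, the limits of secure estimation and attack identification are studied in [2]–[4], and banks of UIOs are used for both tasks in [5]. For nonlinear systems, [6] gives a multi-observer estimator under sensor attacks, and [8] studies detectability and state estimation with unbounded unknown inputs. In [7], it is shown that sensor attacks can sometimes be identified when the state cannot be recovered. Our concern is the opposite implication.

The closest work is that of Yang, Murguia, Lv, Nešić, and Huang [1]. They prove that a bank of UIOs estimates the state of a nonlinear plant under unbounded actuator and sensor attacks. For linear outputs, they then reconstruct the attacks by substitution [1, Section III]. That step is valid when $f$ is uniformly continuous, which includes the Lipschitz class of their examples. Their observer assumptions do not mention such a property.

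In this manuscript, we determine how far the reconstruction step can be extended, by substitution or by any other method. We work with linear outputs, no noise, and fixed attacked sets. In items 1–3, fewer than half of the actuators are attacked.

1. Secure estimation implies attack reconstruction for every $f$ if and only if $(B,C)$ satisfies condition (R) of Section III (Theorems 1 and 2). Substitution can fail even under (R), so we use a different estimator.
2. Condition (R) always holds at the smallest possible sensor count, $n_y=2q_1+2q_2$. For almost every $(B,C)$ with $2q_1<n_y-2q_2<n$, it fails, and there is a cubic counterexample (Corollary 2).
3. For almost every such pair with $n_y<n$, no method improves on substitution in its dependence on the Lipschitz constant of $f$, or in the state growth it tolerates for polynomial $f$ (Corollary 3).
4. If all actuators may be attacked, the implication holds for every $f$ only when the state can be read from a single sample (Theorem 4).

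To our knowledge, no necessary and sufficient condition for this implication was known.

Section II derives the constraints that a secure estimator places on the plant. Section III contains the reconstruction method and the counterexamples. Section IV concludes.

*Notations:* We write $|\cdot|$ for the Euclidean norm and $M^\dagger$ for the pseudoinverse of $M$. A vector is $j$-sparse if it has at most $j$ nonzero entries. The all-ones vector is $\mathbf 1$, and $\mathbf 1_W$ is the indicator vector of $W$. The matrix $C^S$ consists of the rows of $C$ indexed by $S$, and $y^S$ is defined likewise. The columns of $B$ are $b_j$. Those indexed by $J$ form $B_J$, whose range is $\mathcal B_J$. The letter $c$ denotes positive constants that depend only on $B,C,q_1,q_2$ and may change from line to line.

## II. Estimation

Consider the plant
$$
x^+=f(x)+B(u+a_u),\qquad y=Cx+a_y, \tag{1}
$$
with state $x\in\mathbb R^n$, known input $u\in\mathbb R^{n_u}$, output $y\in\mathbb R^{n_y}$, and attacks $a_u,a_y$. The matrix $B$ has full column rank. The map $f:\mathbb R^n\to\mathbb R^n$ is known and otherwise arbitrary. Until Section III-D, we assume the following.

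**Assumption 1.** The attacks are supported in unknown, time-invariant sets of at most $q_1$ actuators and $q_2$ sensors, where $0<m:=2q_1<n_u$ and $0\le 2q_2<n_y$.

A *run* is a solution of (1) that satisfies Assumption 1. Throughout, $J$ denotes a set of $m$ actuators and $S$ a set of $n_y-2q_2$ sensors. We put $K_S:=\ker C^S$.

### A. Partial Unknown Input Observers

We call (1) *securely estimable* if there are an estimator and a $\mathcal{KL}$-function $\beta$ with the following property. From an initial guess $\hat x_0$, the inputs before time $k$, and the outputs up to time $k$, the estimator produces $\hat x(k)$ whose error $e=\hat x-x$ satisfies
$$
|e(k)|\le\beta(e_0,k),\qquad e_0:=|\hat x_0-x(0)|, \tag{2}
$$
for every run, every $\hat x_0$, and every $k\ge0$. We write $\omega(r):=\beta(r,1)$.

A *UIO for $(J,S)$* is a system $\hat x^+=F(\hat x,u,y^S,(y^S)^+)$ that satisfies a bound of the form (2) whenever $a_u$ is supported in $J$ and $a_y^S=0$. It also serves for subsets of $J$ and supersets of $S$. By [1, Theorem 2], if a UIO exists for every $(J,S)$, then (1) is securely estimable. The proof there gives $\beta$ equal to at most three times the maximum of the observers' bounds.

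Our positive results assume only (2). All our counterexamples have UIOs for every $(J,S)$.

### B. Consequences of Secure Estimation

The first lemma is the usual support-splitting argument [2]. The second also uses the device, familiar from [9], of starting an estimator on one of two indistinguishable trajectories.

**Lemma 1.** *If two state sequences differ by vectors in $K_S$ on some time interval, there are sensor attacks satisfying Assumption 1 that make their outputs equal on that interval.*

***Proof:*** The vector $\Delta=C(x-x')$ vanishes on $S$. Split the remaining sensors into two sets of size $q_2$. Let $a_y=-\Delta$ on the first set and $a_y'=\Delta$ on the second, with all other entries zero. Then $Cx+a_y=Cx'+a_y'$. ∎

**Lemma 2.** *Let (1) be securely estimable and let $\delta$ be $m$-sparse. If both $x-x'$ and $f(x)-f(x')+B\delta$ belong to $K_S$, then*
$$
|f(x)-f(x')+B\delta|\le\omega(|x-x'|). \tag{3}
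$$

***Proof:*** Write $\delta=a-a'$ with $a$ and $a'$ both $q_1$-sparse. Take $u=0$. Start one run at $x$ with $a_u(0)=a$, and another at $x'$ with $a_u(0)=a'$. By Lemma 1, their outputs can be made equal at times $0$ and $1$. With $\hat x_0=x'$, the estimator therefore returns the same $\hat x(1)$ on both. Bound (2) on the second run gives $\hat x(1)=f(x')+Ba'$. Bound (2) on the first run is then (3). ∎

Taking $x=x'$ shows that no $f$ is securely estimable unless the following rank condition holds. It is the familiar one from linear UIO theory [10].

**Assumption 2.** $\operatorname{rank}(C^SB_J)=m$ for every $(J,S)$.

In particular, $n_y\ge 2q_1+2q_2$. Since $m<n_u$ and $B$ is injective, the spaces $\mathcal B_J$ intersect only in $0$. Hence $z\mapsto\max_J\operatorname{dist}(z,\mathcal B_J)$ is a norm, and
$$
|z|\le c\max_J\operatorname{dist}(z,\mathcal B_J)\quad\text{for all }z\in\mathbb R^n. \tag{4}
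$$
Define
$$
K_*:=\sum_{S:\ \operatorname{rank}C^S=m}K_S,
$$
with $K_*=\{0\}$ if there is no such $S$. A secure estimator forces $f$ to be uniformly continuous along this subspace.

**Lemma 3.** *If (1) is securely estimable and $x-x'\in K_*$, then $|f(x)-f(x')|\le c\,\omega(c|x-x'|)$.*

***Proof:*** First let $x-x'\in K_S$ with $\operatorname{rank}C^S=m$. By Assumption 2, $C^SB_J$ has the same range as $C^S$ for each $J$. So there is $\delta_J$, supported in $J$, with $f(x)-f(x')+B\delta_J\in K_S$. By Lemma 2, $f(x)-f(x')$ lies within $\omega(|x-x'|)$ of every $\mathcal B_J$, and (4) gives the claim.

In general, a fixed linear right inverse of the summation map writes $x-x'$ as a sum of one vector from each such $K_S$, each of norm at most $c|x-x'|$. Apply the first case to these increments in turn. ∎

**Corollary 1.** *Let $n_y=2q_1+2q_2$ and $\operatorname{rank}C>2q_1$. If (1) is securely estimable, then $f$ is uniformly continuous on $\mathbb R^n$. It is globally Lipschitz if $\beta$ is linear in its first argument, and affine if it is a polynomial.*

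***Proof:*** Every $C^S$ has $m$ rows and rank $m$. Choose $m+1$ independent rows of $C$. The spans of their $m$-element subsets intersect only in $0$, so the corresponding kernels sum to $\mathbb R^n$. Now apply Lemma 3. The last claim follows because a uniformly continuous map grows at most linearly. ∎

## III. Isolation of Attacks

Sensor attacks cause no difficulty, because $y-C\hat x-a_y=-Ce\to0$. For actuator attacks, the substitution formula of [1] is, up to a shift of the time index,
$$
\tilde a_u(k)=B^\dagger\big(\hat x(k+1)-f(\hat x(k))\big)-u(k). \tag{5}
$$
Its error is
$$
\tilde a_u-a_u=B^\dagger\big(e^+-f(\hat x)+f(x)\big), \tag{6}
$$
which need not vanish when $e$ does. Whether another method can always succeed is decided by the following condition on $(B,C)$.

> **(R)** Each $K_S$ is contained either in $K_*$ or in some $K_{S'}$ with $\operatorname{rank}(C^{S'}B)=2q_1$.

Under Assumption 2, condition (R) holds whenever $n_y=2q_1+2q_2$. If all the $K_S$ coincide, as they do when $q_2=0$, it reduces to
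$$
\ker C=\{0\}\quad\text{or}\quad\operatorname{rank}(CB)=2q_1 .
$$
Adding a sensor can destroy (R). This does not make any given plant harder to monitor. It enlarges the class of maps $f$ that are securely estimable.

### A. Reconstruction under the Rank Condition

We replace $\hat x(k)$ by a nearby state that explains two consecutive samples exactly. Let $\mathcal F_k$ be the set of pairs $(\xi,\alpha)$ such that $\alpha$ is $q_1$-sparse and the vectors
$$
y(k)-C\xi,\qquad y(k+1)-C\big(f(\xi)+B(u(k)+\alpha)\big)
$$
vanish outside one common set of at most $q_2$ sensors. The true pair $(x(k),a_u(k))$ belongs to $\mathcal F_k$. Let $\hat a_u(k)$ be the $\alpha$-component of a solution of
$$
\min_{(\xi,\alpha)\in\mathcal F_k}|\xi-\hat x(k)|. \tag{7}
$$
If the minimum is not attained, take any limit point of the $\alpha$-components of a minimizing sequence. The estimate is available at time $k+1$. Problem (7) is nonconvex, and we make no claim about its computational cost.

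**Theorem 1.** *Let Assumptions 1–2 and (R) hold. For every $f$ such that (1) is securely estimable, $\hat a_u$ is well defined, and on every run*
$$
|\hat a_u(k)-a_u(k)|\le c\,\omega\big(c\,\beta(e_0,k)\big),\qquad k\ge0. \tag{8}
$$

***Proof:*** Fix $k$, write $x=x(k)$, and take any $(\xi,\alpha)\in\mathcal F_k$. The vector $\delta=a_u(k)-\alpha$ is $m$-sparse. Choose $S$ that avoids both the attacked sensors and the exceptional set of $(\xi,\alpha)$. Then $x-\xi$ and
$$
d:=f(x)-f(\xi)+B\delta
$$
belong to $K_S$. With $r=|x-\xi|$, Lemma 2 gives $|d|\le\omega(r)$.

If $K_S\subseteq K_*$, Lemma 3 gives $|B\delta|\le\omega(r)+c\,\omega(cr)$.

Otherwise $K_S\subseteq K_{S'}$ with $\operatorname{rank}(C^{S'}B)=m$. For each $J$, the columns of $C^{S'}B_J$ span the range of $C^{S'}B$. Hence there is $\delta_J$, supported in $J$, with $B(\delta_J-\delta)\in K_{S'}$. The vector $d_J:=f(x)-f(\xi)+B\delta_J$ then belongs to $K_{S'}$, so $|d_J|\le\omega(r)$ by Lemma 2. Thus
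$$
\operatorname{dist}(B\delta,\mathcal B_J)\le|d-d_J|\le2\omega(r)\quad\text{for every }J,
$$
and (4) gives $|B\delta|\le c\,\omega(r)$.

In both cases, since $B$ is injective,
$$
|\alpha-a_u(k)|\le c\,\omega(c|\xi-x(k)|).
$$
Along a minimizing sequence for (7), $\limsup|\xi-x(k)|\le2|e(k)|$, because the true pair is feasible. The $\alpha$-components are therefore bounded and have a limit point. Every limit point satisfies (8), by (2) and the continuity of $\omega$. ∎

Isolation follows by thresholding. Denote the right side of (8) by $\bar\beta(e_0,k)$. Choose $k_1<k_2<\cdots$ with $\bar\beta(j,k_j)\le1/j$, and put $\tau_k=1/j$ for $k_j\le k<k_{j+1}$. On every run the error in (8) is eventually at most $\tau_k$. From then on, the set $\{i:|\hat a_{ui}(k)|>\tau_k\}$ contains only attacked actuators, and it contains every $i$ with $|a_{ui}(k)|>2\tau_k$.

**Example 1.** Let $q_1=1$, $q_2=0$, and $x=(s,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^3$, with
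$$
s^+=s/2,\qquad t^+=\operatorname{sign}s,\qquad z^+=(\operatorname{sign}s,0,0)^\top+u+a_u,
$$
and $y=(t,\ z_1+z_3,\ z_2+z_3)$. Assumption 2 holds and $\operatorname{rank}(CB)=2$, so (R) holds. A UIO for $J$ sets $\hat s^+=\hat s/2$, reads $\operatorname{sign}s$ from $y_1^+$, and solves for the two unknown inputs from $y_2^+$ and $y_3^+$.

Let $s(0)=1$ and $\hat s(0)=-1$, with no attack. The state error decays like $2^{-k}$, but (5) returns $(2,0,0)^\top$ forever and accuses actuator 1. Estimator (7) returns $0$.

### B. Necessity of the Rank Condition

Two runs are *twins* if they have the same $u$ and the same $y$ at all times. No procedure can tell twins apart, whatever its delay or computing power.

Put $U_{J,S}:=K_S+\mathcal B_J$. By Assumption 2, this is a proper subspace of $\mathbb R^n$ exactly when $\operatorname{rank}C^S>m$. We call $J$ *ordinary for $S$* if the columns of $C^SB_J$ span no other column of $C^SB$. Equivalently, $b_j\notin U_{J,S}$ for all $j\notin J$. This property depends on $S$ only through $K_S$.

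We use the Sylvester–Gallai theorem [11]: *if finitely many points of a real affine space are not all collinear, some line contains exactly two of them.* The passage to higher rank by projection is classical; see [12].

**Lemma 4.** *Let Assumption 2 hold and $\operatorname{rank}(C^SB)>m$. Every set $I$ of $m-2$ actuators is contained in a set $J_0$ that is ordinary for $S$.*

***Proof:*** Pass to the quotient by the span of $\{C^Sb_i:i\in I\}$. By Assumption 2, the images of the other columns are pairwise independent. They span a space of dimension at least three. Rescale them so that a suitable linear functional equals one on each. This gives distinct points of an affine hyperplane that are not all collinear. Take a line through exactly two of them, with indices $i$ and $j$, and let $J_0=I\cup\{i,j\}$. Any further column in the range of $C^SB_{J_0}$ would give a third point on that line. ∎

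**Lemma 5.** *Let Assumption 2 hold, and let $J_0$ be ordinary for all $S$ in some family. There is $\delta$ with support exactly $J_0$ such that $B\delta\notin U_{J,S}$ for all $J\ne J_0$ and all $S$ in the family.*

***Proof:*** For such $J$ and $S$, the $m$-dimensional ranges of $C^SB_J$ and $C^SB_{J_0}$ are different. So the condition $B\delta\in U_{J,S}$ defines a proper subspace of the vectors supported in $J_0$. Choose $\delta$ outside these finitely many subspaces and outside the hyperplanes $\delta_j=0$, $j\in J_0$. ∎

We now build a map $f$ that jumps by a multiple of $B\delta$. Every observer will either detect the jump or absorb it into its unknown inputs.

**Theorem 2.** *Let Assumptions 1–2 hold and let (R) fail. There are disjoint sets $W_+,W_-$ of $q_1$ actuators such that, for every $\mu\in(0,1)$, some bounded, discontinuous $f$ has the following properties.*

1. *Every $(J,S)$ has a UIO with $|e^+|\le\mu|e|$.*
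2. *There are bounded twins with $u=0$ whose actuator attacks are constant, with supports exactly $W_+$ and $W_-$.*

*Hence no procedure reconstructs $a_u$ asymptotically on both twins, or names an actuator that is attacked in both. If $q_1\ge2$, the set $W_+$ can be prescribed arbitrarily.*

***Proof:*** *Step 1: choice of directions.* Take a kernel that violates (R), and let $K_0=K_{S_0}$ be maximal under inclusion among the kernels containing it. Then $K_0\not\subseteq K_*$ and $\operatorname{rank}(C^{S_0}B)>m$. By maximality, every $K_S\ne K_0$ meets $K_0$ in a proper subspace of $K_0$. So we can choose $v\in K_0$ such that
$$
v\notin K_*,\qquad v\in K_S\ \Longrightarrow\ K_S=K_0. \tag{9}
$$

Lemmas 4 and 5, applied to $S_0$, give $J_0$ and $\delta$. Split $J_0$ into sets $W_+,W_-$ of size $q_1$, and split $\delta=\delta_++\delta_-$ accordingly. If $q_1\ge2$, then $q_1\le m-2$, so Lemma 4 lets us prescribe $W_+$. Put $b=B\delta$.

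Choose $\eta$ outside all proper subspaces $U_{J,S}$. For each of them, fix a linear functional $\lambda_{J,S}$ that vanishes on it and satisfies $\lambda_{J,S}(\eta)=1$. Scale $v$ and $\delta$ down so that all these functionals have absolute value at most $1/4$ at $v$ and at $b$.

*Step 2: the plant.* Let $\ell$ be a linear functional with $\ell(v)=1$ and $\ell(K_*)=0$. Let $\Pi$ be a linear projection onto $K_*$ with $\Pi v=0$. Put $p=\eta+B(\delta_--\delta_+)$ and
$$
D_\pm=\{p+sv+\kappa:\ 0<\pm s\le1,\ \kappa\in K_*\},\qquad D_0=\mathbb R^n\setminus(D_+\cup D_-).
$$
These sets partition $\mathbb R^n$, and each is invariant under translations by $K_*$. For a small $\varepsilon\in(0,1/4]$, let $\rho=\varepsilon^2$ and define on all of $\mathbb R^n$
$$
\theta(x)=\varepsilon\min\{1,|\Pi(x-p)|\},
$$
$$
f_0(x)=0,\qquad f_\pm(x)=\eta+\rho\,\ell(x-p)\,v\pm\big(b+\theta(x)\eta\big).
$$
These three maps have Lipschitz constants at most $c\varepsilon$. Set $f=f_\sigma$ on $D_\sigma$ for $\sigma\in\{0,+,-\}$. Then $f$ is bounded.

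*Step 3: the twins.* With $u=0$, substitution into (1) shows that
$$
x_\pm(k)=p\pm\rho^kv,\qquad a_{u,\pm}(k)=\mp2\delta_\pm
$$
are solutions. Their states differ by $2\rho^kv\in K_0$, so Lemma 1 makes them twins, with vanishing sensor attacks. This proves property 2.

*Step 4: which pieces can be confused.* We claim that the following holds for small $\varepsilon$. Suppose $x$ and $x'$ lie in different pieces and
$$
x-x'\in K_S,\qquad f(x)-f(x')\in U_{J,S}. \tag{10}
$$
Then the pieces are $D_+$ and $D_-$, $J=J_0$, and $\theta(x)=\theta(x')=0$.

The pieces are $K_*$-invariant, so $K_S\not\subseteq K_*$. Hence $\operatorname{rank}C^S>m$, and $\lambda=\lambda_{J,S}$ is defined. On $D_\pm$ we have $\lambda(f)\ge1-3/4>0$, whereas $f=0$ on $D_0$. By (10), neither point lies in $D_0$.

By symmetry, write $x=p+sv+\kappa\in D_+$ and $x'=p+s'v+\kappa'\in D_-$, so that $0<s-s'\le2$. Then
$$
2b+\rho(s-s')v+\big(\theta(x)+\theta(x')\big)\eta\in U_{J,S}. \tag{11}
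$$
Thus $\operatorname{dist}(b,U_{J,S})\le c\varepsilon$. There are finitely many pairs $(J,S)$, so for small $\varepsilon$ this forces $b\in U_{J,S}$. Applying $\lambda$ to (11) gives
$$
\theta(x)+\theta(x')=-\rho(s-s')\lambda(v)\le\varepsilon^2(s-s')/4<\varepsilon. \tag{12}
$$
Therefore $\theta(x)=\varepsilon|\kappa|$, $\theta(x')=\varepsilon|\kappa'|$, and $|\kappa|+|\kappa'|\le\varepsilon(s-s')/4$.

Since $(s-s')v+\kappa-\kappa'\in K_S$, we obtain $\operatorname{dist}(v,K_S)\le\varepsilon/4$. For small $\varepsilon$ this forces $v\in K_S$, and hence $K_S=K_0$ by (9). Now $b\in U_{J,S_0}$ gives $J=J_0$. Also $\lambda(v)=0$, so (12) gives $\theta(x)=\theta(x')=0$. This proves the claim.

*Step 5: the observers.* Fix $(J,S)$. Put $L=B_J(C^SB_J)^\dagger$ and $P=I-LC^S$, so that $PB_J=0$.

Given $(u,y^S,(y^S)^+)$, the observer selects a label $\sigma$ for which some $x'\in D_\sigma$ and some actuator attack supported in $J$ reproduce these data. It takes the first such label in a fixed order, or $0$ if there is none. It then sets
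$$
\hat x^+=P\big(f_\sigma(\hat x)+Bu\big)+L(y^S)^+.
$$

Suppose $a_u$ is supported in $J$ and $a_y^S=0$. Then a suitable label exists, and $x^+=P(f(x)+Bu)+L(y^S)^+$. Hence $e^+=P(f_\sigma(\hat x)-f(x))$.

If $x\in D_\sigma$, then $f(x)=f_\sigma(x)$. If not, $x$ and $x'$ satisfy (10), and Step 4 gives $f(x)-f_\sigma(x)=\pm2b\in\mathcal B_J$. In both cases $Pf(x)=Pf_\sigma(x)$, so
$$
|e^+|=\big|P\big(f_\sigma(\hat x)-f_\sigma(x)\big)\big|\le c\varepsilon|e|.
$$
Taking $c\varepsilon\le\mu$ proves property 1. ∎

### C. Polynomial and Lipschitz Plants

The discontinuity in Theorem 2 is needed for the twins to be bounded. Indeed, if $f$ is continuous and the state is bounded, (6) tends to zero. Unbounded attacks, which [1] allows, lead to smooth counterexamples. The observers below use the standard technique of treating the nonlinearity as one more unknown input.

**Theorem 3.** *Let Assumptions 1–2 hold. Suppose that some $K_S$ is nonzero and that some $J_0$ is ordinary for every $S$. Split $J_0$ into sets $W_+,W_-$ of size $q_1$. Then there are vectors $v,b,w$, vectors $\delta_\pm$ with supports $W_\pm$, and linear functionals $\ell,g$ such that the following holds. For every $\rho\in(0,1)$ and every $\phi:\mathbb R^2\to\mathbb R$ that is odd in its first argument, let*
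$$
f(x)=\rho\,\ell(x)\,v+\phi\big(\ell(x),g(x)\big)\,b. \tag{13}
$$

1. *If $\rho$ is small, every $(J,S)$ has a linear UIO, independent of $\phi$, with $|e^+|\le c\rho|e|$. If $\ker C\ne\{0\}$, these observers satisfy $|e(k)|\le c\rho^k|e(0)|$ for every $\rho\in(0,1)$.*
2. *If $\phi$ is continuous, the plant is input-to-state stable with respect to $u+a_u$.*
3. *For every real sequence $t_k$, with $\phi_k:=\phi(\rho^k,t_k)$, there are twins with*
$$
x_\pm(k)=t_kw\pm\rho^kv,\quad u(k)=(t_{k+1}-\phi_k)(\delta_--\delta_+),\quad a_{u,\pm}(k)=\mp2\phi_k\delta_\pm. \tag{14}
$$

***Proof:*** Take $\delta=\delta_++\delta_-$ from Lemma 5, applied to all $S$. Put $b=B\delta$ and $w=B(\delta_--\delta_+)$. Choose $v\ne0$ in some $K_S$, and in $\ker C$ if that space is nonzero. The vectors $b,w$ are independent elements of $\mathcal B_{J_0}$, and $v\notin\mathcal B_{J_0}$ by Assumption 2. So there are functionals $\ell$ and $g$ that take the values $(1,0,0)$ and $(0,0,1)$ on $(v,b,w)$.

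By Assumption 2 and Lemma 5, $C^S$ is injective on $\mathcal B_J+\mathbb Rb$ for every $(J,S)$. Choose $L$ such that $P=I-LC^S$ vanishes on this subspace, and set
$$
\hat x^+=P\big(\rho\,\ell(\hat x)v+Bu\big)+L(y^S)^+. \tag{15}
$$
When $a_u$ is supported in $J$ and $a_y^S=0$, the error obeys $e^+=\rho\,\ell(e)Pv$. If $Cv=0$, then $Pv=v$ and $e(k)=\rho^k\ell(e(0))v$ for $k\ge1$. This proves property 1.

With $d=B(u+a_u)$, we have $\ell(x^+)=\rho\,\ell(x)+\ell(d)$ and $g(x^+)=g(d)$. This is a stable linear system. Moreover, $x^+$ is a continuous function of $(\ell(x),g(x),d)$ that vanishes at the origin. This proves property 2.

Finally, $f(x_\pm(k))=\pm\rho^{k+1}v\pm\phi_kb$ and $\pm b\mp2B\delta_\pm=w$, so (14) solves (1). The two states differ by $2\rho^kv$, and Lemma 1 proves property 3. ∎

**Corollary 2.** *Let Assumption 1 hold, with $n\ge n_u$ and $n_y\ge2q_1+2q_2$. For almost every $(B,C)$, Assumption 2 holds, and (R) fails if and only if*
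$$
2q_1<n_y-2q_2<n. \tag{16}
$$
*For almost every pair in the range (16), there is a cubic, input-to-state stable plant with linear, exponentially convergent UIOs that has twins with $u=0$ and unbounded attacks on disjoint sets of $q_1$ actuators. Such a plant also exists for every pair that satisfies Assumption 2, violates (R), and has all $K_S$ equal.*

***Proof:*** Outside the zero set of finitely many nonzero polynomials, the matrices $B$ and $C^S$ and all column submatrices of $C^SB$ have maximal rank. Assumption 2 then holds. If $n_y-2q_2=m$, every $K_S$ lies in $K_*$. If $n_y-2q_2\ge n$, every $K_S$ is zero. In either case (R) holds.

In the range (16), every $K_S$ is nonzero, $K_*=\{0\}$, and any $m+1$ columns of $C^SB$ are independent. So (R) fails, and every $J$ is ordinary for every $S$. For the pairs in the last statement, the common kernel is nonzero and $\operatorname{rank}(C^SB)>m$, so Lemma 4 gives a set that is ordinary for every $S$.

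In both situations, apply Theorem 3 with small $\rho$, $\phi(s,t)=st^2$, and $t_k=\rho^{-k-1}$. Then $\phi_k=\rho^{-k-2}=t_{k+1}$, so $u=0$ and the attacks are unbounded. ∎

Theorem 3 also shows that the guarantees of (5) are optimal. The hypotheses of the next result hold for almost every pair in the range (16) with $n_y<n$.

**Corollary 3.** *Let $(B,C)$ be as in Theorem 3, with $\ker C\ne\{0\}$. Fix $\rho\in(0,1)$, and consider plants with a secure estimator satisfying $|e(k)|\le c\rho^ke_0$, for a sufficiently large $c$.*

1. *If $f$ is $\gamma$-Lipschitz with $\gamma\ge1$, the error of (5) is at most $c\gamma\rho^ke_0$. Conversely, for every $\gamma\ge1$ there is a smooth, $c\gamma$-Lipschitz plant in this class with twins bounded by $c$, such that at each time $k$ every attack estimator errs by at least $c^{-1}\min\{1,\gamma\rho^k\}$ on one of them.*
2. *If $f$ is a polynomial of degree $\nu\ge2$, the error of (5) tends to zero on every run with $|x(k)|=o(\rho^{-k/(\nu-1)})$. For some plant of degree $\nu$ in this class, no estimator achieves this with $O$ in place of $o$.*

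***Proof:*** Both upper bounds follow from (6). In the polynomial case we use
$$
|f(\hat x)-f(x)|=O\big((1+|x|+|e|)^{\nu-1}|e|\big).
$$

The plants (13) belong to the class, by property 1 of Theorem 3 and [1, Theorem 2]. The attacks in (14) differ by $2\phi_k\delta$, so any estimate is at distance at least $|\phi_k||\delta|$ from one of them. For part 1, take $\phi(s,t)=\tanh(\gamma s)$, $t_0=0$, and $t_{k+1}=\phi_k$. For part 2, take $\phi(s,t)=st^{\nu-1}$ and $t_k=\rho^{-k/(\nu-1)}$, which gives $\phi_k=1$. ∎

Thus, for the plants in part 1, the attack error remains of order one for about $\log\gamma/\log(1/\rho)$ steps, although the state error bound does not depend on $\gamma$. Under (R), the bound (8) depends on $f$ only through $\beta$.

### D. Complete Unknown Input Observers

Now suppose that all actuators may be attacked, as in [1, Section II-A]. A complete UIO for $S$ treats the whole of $a_u$ as unknown. By [1, Theorem 1], complete UIOs for all $S$ give a secure estimator. The argument of Lemma 2 shows that secure estimation requires every $C^SB$ to have full column rank.

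**Theorem 4.** *Let all actuators and a fixed set of at most $q_2<n_y/2$ sensors be open to attack, and let every $C^SB$ have full column rank. The existence of complete UIOs for all $S$ implies asymptotic reconstruction of $a_u$ for every $f$ if and only if every $K_S$ is zero.*

***Proof:*** Two states compatible with $y(k)$ differ by an element of some $K_S$. If all these kernels are zero, $y(k)$ determines $x(k)$, and (1) then determines $a_u$.

Otherwise choose $v\ne0$ in some $K_S$ and a functional $\ell$ with $\ell(v)=1$. Let $f(x)=\rho\,\ell(x)v+b_1\operatorname{sign}\ell(x)$. For small $\rho>0$, system (15) with $L=B(C^SB)^\dagger$ is a complete UIO for each $S$. With $u=0$, the states $\pm\rho^kv$ and the attacks $\mp\mathbf 1_{\{1\}}$ solve (1), and Lemma 1 makes them twins. ∎

The last example shows that the data may carry no information at all about the attacked set.

**Example 2.** Let $s,z\in\mathbb R^{n_u}$, and let a bar denote the mean of a vector's entries. Consider
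$$
s^+=s/2,\qquad z^+=\bar z^{\,2}(s-\bar s\,\mathbf 1)+u+a_u,
$$
where each entry of $z$ is measured by $2q_2+1$ sensors. The plant is input-to-state stable, because $s$ decays and $\bar z^+$ is the mean of $u+a_u$. For each $S$, a complete UIO reads $z^+$ and sets $\hat s^+=\hat s/2$.

For any set $W$ of $q_1$ actuators, there is a run with $u=0$, $a_y=0$, and
$$
s(k)=2^{-k}\Big(\mathbf 1-\frac{n_u}{q_1}\mathbf 1_W\Big),\qquad z(k)=2^{k+1}\mathbf 1,\qquad a_u(k)=2^{k+2}\frac{n_u}{q_1}\mathbf 1_W .
$$
The state diverges and is estimated with error $O(2^{-k})$. The output is the same for all $\binom{n_u}{q_1}$ choices of $W$. If $W$ is drawn uniformly at random, no isolation method does better than guessing.

## IV. Conclusion

For noise-free nonlinear plants with linear outputs and fixed minorities of attacked actuators and sensors, secure state estimation implies attack reconstruction for every $f$ exactly under the rank condition (R). When (R) holds, a consistency test on two samples reconstructs the attacks. When it fails, exponentially convergent UIOs can coexist with persistent attacks that cannot be isolated. For almost every $(B,C)$, and for every pair whose kernels $K_S$ coincide, the condition remains exact within the class of cubic plants. We have not determined whether it is necessary for continuous $f$ at the remaining pairs, and we have not treated nonlinear output maps.

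## References

[1] T. Yang, C. Murguia, C. Lv, D. Nešić, and C. Huang, "On joint reconstruction of state and input-output injection attacks for nonlinear systems," arXiv:2103.04579, 2021.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automat. Control*, vol. 59, no. 6, 2014.

[3] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Automat. Control*, vol. 58, no. 11, 2013.

[4] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, and P. Tabuada, "Securing state estimation under sensor and actuator attacks: Theory and design," arXiv:1904.01869, 2019.

[5] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "An unknown input multi-observer approach for estimation and control under adversarial attacks," arXiv:1904.04237, 2019.

[6] M. S. Chong, H. Sandberg, and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," arXiv:2008.12697, 2020.

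[7] J. Kim, J. G. Lee, H. Sandberg, and K. H. Johansson, "Complexity reduction for resilient state estimation of uniformly observable nonlinear systems," arXiv:2304.08983, 2023.

[8] "Strong nonlinear detectability and moving horizon estimation for nonlinear systems with unknown inputs," arXiv:2511.23385, 2025.

[9] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems Control Lett.*, vol. 29, 1997.

[10] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[11] P. Borwein and W. O. J. Moser, "A survey of Sylvester's problem and its generalizations," *Aequationes Math.*, vol. 40, 1990.

[12] T. Motzkin, "The lines and planes connecting the points of a finite set," *Trans. Amer. Math. Soc.*, vol. 70, 1951.
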